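# W-Mappings of Infinitely Many Proximal Mappings, Mixed Equilibrium Problems, and Products of Orthogonal Projections

Claude

*Autonomous unpublished manuscript*

Let $T$ be a mapping with a fixed point, defined on a subset of a real Hilbert space. We determine when $T$ is the restriction of a $W$-mapping generated, in a possibly larger Hilbert space, by proximal mappings with a common fixed point and weights bounded away from $1$. This happens exactly when $I-T$ is obtained from a single mixed equilibrium problem with a suitably coercive affine bifunction, and exactly when $I-T$ satisfies a monotonicity inequality along nearly reversible Markov chains. A parallel result holds for metric projections. An example on $\mathbb R^3$ shows that infinitely many steps can be necessary. For linear $T$ with $I-T$ of infinite rank, we characterize the finite products of orthogonal projections without enlarging the space, and find the least number of factors up to an absolute constant factor.

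## 1. Introduction

Let $H$ be a real Hilbert space and $C$ a nonempty closed convex subset. Given a bifunction $\Theta$ on $C\times C$ and a proper lower semicontinuous convex function $\varphi$ on $C$, the mixed equilibrium problem of Ceng and Yao [1] asks for $z\in C$ with

$$\Theta(z,y)+\varphi(y)-\varphi(z)\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is $\mathrm{MEP}(\Theta,\varphi)$. For $r>0$, its resolvent $T_r$ sends $x\in H$ to the solution $z$ of

$$\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

When $\Theta=0$ this is a proximal mapping, and when also $\varphi=0$ it is the metric projection $P_C$.

For nonexpansive self-mappings $P_1,P_2,\dots$ and weights $t_n\in(0,b]$, $b<1$, put

$$U_{n,n+1}=I,\qquad U_{n,k}=t_kP_kU_{n,k+1}+(1-t_k)I,\qquad W_n=U_{n,1}.\tag{1.3}$$

If the $P_n$ have a common fixed point, then $W_n$ converges pointwise to a mapping $W$, called their $W$-mapping [2]. In 2010, Joomwong [3] combined $T_r$, $W_n$ and projected steps for a variational inequality in a strongly convergent viscosity scheme. Such schemes treat the equilibrium problem and the infinite family as unrelated ingredients. We ask which mappings (1.3) actually produces from projections and proximal mappings, whether these include the resolvents (1.2), and whether infinitely many steps produce more than finitely many.

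For one proximal mapping, the answer goes back to Moreau [4] and Rockafellar [5]: the pairs $(Tx,x-Tx)$ must be cyclically monotone. Composition does not preserve this property; see [6].

For linear mappings, Kuo and Wu [7] characterized in 1989 the matrices that are products of orthogonal projections. In 1999, Oikhberg [8] treated operators of norm less than one on a separable space, and described the norm closure of all products. Two necessary conditions at norm one are known. A product is averaged, by Halperin [9], and its numerical range lies in a Stolz angle, by Delyon and Delyon [10]; see also [11]. We know of no earlier characterization at norm one in infinite dimensions.

Recently, Goujon [12] showed that compositions of affine nonexpansive mappings and projections onto orthants approximate every nonexpansive mapping between Euclidean spaces on compact sets. Murari, Furuya and Schönlieb [13] obtained related density theorems. These results leave exact representation open.

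In this paper we prove three results on exact representation.

* Theorem 3.1 characterizes the mappings with a fixed point that extend to $W$-mappings of proximal mappings, or of metric projections, in a larger Hilbert space. The whole infinite family is equivalent to one mixed equilibrium problem. There is also an intrinsic test in the manner of cyclic monotonicity.
* Theorem 3.2 gives such a mapping on $\mathbb R^3$ that cannot be obtained from proximal mappings by finitely many compositions and convex combinations, in any larger space.
* Theorem 3.3 shows that, for linear $T$ with $I-T$ of infinite rank, the two known necessary conditions and a condition on kernels characterize the finite products of orthogonal projections of $H$ itself.

As one consequence, the Picard iterates of a $W$-mapping of proximal mappings have residual $o(1/n)$, whereas the general estimate for averaged mappings is $o(1/\sqrt n)$. The linear theory of this rate is in [11].

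Several ideas are borrowed. Duality between Hilbert-valued mappings and Markov chain inequalities is used by Ball [14]. Moving a configuration through additional coordinates goes back to Alexander [15], and obstructions from preserved distances appear in [16]. Encodings of finitely many proximal steps by a triangular inclusion occur in [17]. Turning a subspace by many nearby projections is classical.

## 2. Preliminaries

We write $F(T)$ for the fixed point set of $T$. For a proper lower semicontinuous convex function $f$, we have $z=\operatorname{prox}_fx$ if and only if $x-z\in\partial f(z)$. Both $\operatorname{prox}_f$ and $I-\operatorname{prox}_f$ are firmly nonexpansive, and the latter is the gradient of a $C^1$ convex function. See [18] for these and other standard facts.

**Lemma 2.1** (see [2]). *Let $P_1,P_2,\dots$ be nonexpansive self-mappings of a Hilbert space with a common fixed point, and let $t_n\in(0,b]$, $b<1$. Then $U_kx=\lim_nU_{n,k}x$ exists for all $x$ and $k$, and $W=U_1$ satisfies $F(W)=\bigcap_nF(P_n)$.*

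From now on $C$ need not be closed or convex, unless this is stated.

**Lemma 2.2** (see [4, 5]). *Let $z,v$ map $C$ into a real Hilbert space, let $\psi:C\to\mathbb R$, and suppose that*

$$\langle v(x),z(y)-z(x)\rangle\le\psi(y)-\psi(x),\quad\forall x,y\in C.$$

*Then there is a proper lower semicontinuous convex $f$ with $v(x)\in\partial f(z(x))$ for all $x$. If $\psi=0$, one can take the indicator function of the closed convex hull of $z(C)$.*

*Proof.* Take $f=\sup_x\{\psi(x)+\langle v(x),\cdot-z(x)\rangle\}$, for which $f(z(x))=\psi(x)$. The last assertion follows from the definition of the normal cone. □

**Lemma 2.3.** *Let $K,K'$ be real or complex Hilbert spaces, and let $Y:K\to K'$ and $N,R,S:K\to K$ be bounded operators, with $R$ self-adjoint. Suppose that*

$$0\le S\le R-Y^*Y+N+N^*,\qquad|\langle N\xi,\eta\rangle|\le\|Y\xi\|\langle S\eta,\eta\rangle^{1/2},\quad\forall\xi,\eta\in K.$$

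*Then, identifying $K'$ with $K'\oplus0$, there is $Y':K\to K'\oplus K$ with $(Y-Y')^*Y=N$ and $Y'^*Y'=R$.*

*Proof.* The Riesz theorem gives $X:K\to\overline{\operatorname{ran}}\,Y$ with $X^*Y=N$ and $X^*X\le S$. Put

$$Y'=\bigl(Y-X,\ (R-Y^*Y+N+N^*-X^*X)^{1/2}\bigr).$$

Both identities follow by expansion. □

Fix $p\in C$. A *weight* is a finitely supported function $w:C\times C\to[0,\infty)$. For mappings $f,g$ from $C$ to a real or complex Hilbert space, set

$$\mathcal E_w(f,g)=\sum_{x,y}w(x,y)\langle f(x),g(x)-g(y)\rangle.\tag{2.1}$$

We call $w$ *balanced* if $\sum_yw(x,y)=\sum_yw(y,x)$ for every $x$. For $\theta>0$, we call $w$ *$\theta$-sectorial* if

$$|\operatorname{Im}\mathcal E_w(f,f)|\le\theta\operatorname{Re}\mathcal E_w(f,f)\quad\text{for all }f:C\to\mathbb C\text{ with }f(p)=0.\tag{2.2}$$

A balanced weight of mass one is the law of two consecutive states of a stationary Markov chain. For such a weight, (2.2) does not depend on $p$ and is the usual sector condition. Reversible chains satisfy it for every $\theta$.

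**Lemma 2.4.** *Let $w$ be $\theta$-sectorial. Let $L$ be a bounded operator on a real Hilbert space $K$ with $L+L^*\ge\theta\|L-L^*\|I$. Then $\mathcal E_w(u,Lu)\ge0$ for every $u:C\to K$ with $u(p)=0$.*

*Proof.* Let $e$ be the finite real matrix of $\mathcal E_w$ on functions vanishing at $p$. Split $e=e_s+e_a$ and $L=L_s+L_a$ into symmetric and skew parts. After complexification, $\theta e_s\pm ie_a\ge0$ and $L_s\pm i\theta L_a\ge0$. Hence

$$(\theta e_s+ie_a)\otimes(L_s-i\theta L_a)+(\theta e_s-ie_a)\otimes(L_s+i\theta L_a)=2\theta(e_s\otimes L_s+e_a\otimes L_a)$$

is positive. The last bracket is the symmetric part of $e\otimes L$, whose quadratic form is $\mathcal E_w(u,Lu)$. □

**Lemma 2.5.** *Let $k:C\times C\to\mathbb R$ satisfy $\sum w(x,y)k(x,y)\ge0$ for every balanced $\theta$-sectorial weight, and put $\zeta=1+i/\theta$. Then there are $\psi:C\to\mathbb R$ and a mapping $\gamma$ into a complex Hilbert space, with $\gamma(p)=0$, such that*

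$$k(x,y)\ge\psi(x)-\psi(y)+\operatorname{Re}\bigl(\zeta\langle\gamma(x),\gamma(x)-\gamma(y)\rangle\bigr),\quad\forall x,y\in C.\tag{2.3}$$

*If the hypothesis holds for all $\theta$-sectorial weights, one can take $\psi=0$.*

*Proof.* Let $X\subset C$ be finite and contain $p$. Consider the convex cone $\mathcal K$ of real kernels $k'$ on $X\times X$ such that

$$k'(x,y)\ge\psi(x)-\psi(y)+\operatorname{Re}\bigl(\zeta(\Gamma(x,x)-\Gamma(x,y))\bigr)$$

for some $\psi$ with $\psi(p)=0$ and some positive semidefinite Hermitian $\Gamma$ with $\Gamma(p,p)=0$. The inequalities at $(x,p)$ and $(p,x)$ give

$$-k'(p,x)\le\psi(x)\le k'(x,p),\qquad\Gamma(x,x)\le k'(x,p)+k'(p,x).\tag{2.4}$$

It follows that $\mathcal K$ is closed.

Suppose that $\sum wk'\ge0$ for all $k'\in\mathcal K$. Taking $k'\ge0$ shows that $w\ge0$. Varying $\psi$ shows that $w$ is balanced. Taking $\Gamma(x,y)=f(x)\overline{f(y)}$, and then replacing $f$ by $\bar f$, gives (2.2). So $\sum wk\ge0$, and the separation theorem yields $k|_{X\times X}\in\mathcal K$.

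The bounds (2.4) for $k$ do not depend on $X$. By Tychonoff's theorem, suitable $\psi$ and $\Gamma$ exist on all of $C$. Write $\Gamma(x,y)=\langle\gamma(x),\gamma(y)\rangle$. For the last assertion, repeat the proof with $\psi=0$. □

## 3. Main Results

We say that $T:C\to H$ has a *proximal $W$-representation* if there are a real Hilbert space $\mathcal H\supset H$, proximal mappings $P_n$ of $\mathcal H$ with a common fixed point, and weights $t_n\in(0,b]$, $b<1$, such that $Wx=Tx$ for all $x\in C$.

**Theorem 3.1.** *Let $C$ be a subset of a real Hilbert space $H$, and let $T:C\to H$ have a fixed point $p$. Put $A=I-T$. The following are equivalent.*

(i) *$T$ has a proximal $W$-representation.*

(ii) *There are a real Hilbert space $K$, bounded linear operators $V:H\to K$ and $\Lambda:K\to K$, a number $\delta>0$, and a proper lower semicontinuous convex $\varphi$ on $K$, such that*

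$$\Lambda+\Lambda^*\ge VV^*+\delta I\tag{3.1}$$

*and $Tx=x-V^*u(x)$ on $C$, where $u=u(x)$ is the unique solution of the mixed equilibrium problem*

$$\langle\Lambda u-Vx,v-u\rangle+\varphi(v)-\varphi(u)\ge0,\quad\forall v\in K.\tag{3.2}$$

(iii) *There is $\theta>0$ such that every balanced $\theta$-sectorial weight $w$ satisfies*

$$\mathcal E_w(A,I)\ge\Bigl(\frac12+\theta\Bigr)\mathcal E_w(A,A).\tag{3.3}$$

*The equivalence also holds when the following changes are made together: the $P_n$ in* (i) *are metric projections, $\varphi$ in* (ii) *is the support function of a closed convex set containing $Vp$, and "balanced" is deleted from* (iii).

Testing (3.3) only on symmetric weights says that $T$ is averaged. Testing it on all balanced weights, with the constant $1$, is the Moreau–Rockafellar condition for one proximal mapping.

*Proof.* **Step 1.** We first show that (ii) is equivalent to the following condition.

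(ii′) There are $K,V,\Lambda,\delta$ satisfying (3.1), and mappings $u:C\to K$ and $\psi:C\to\mathbb R$, such that $u(p)=0$, $A=V^*u$, and

$$\langle Ax,y-x\rangle\le\psi(y)-\psi(x)+\langle u(x),\Lambda(u(y)-u(x))\rangle,\quad\forall x,y\in C.\tag{3.4}$$

In the version for projections we require $\psi=0$.

Put $q(x)=Vx-\Lambda u(x)$. Problem (3.2) says that $q(x)\in\partial\varphi(u(x))$, or equivalently $u(x)\in\partial\varphi^*(q(x))$. It has a unique solution because $\Lambda+\partial\varphi$ is maximal monotone and strongly monotone.

Assume (ii) and let $u_0=u(p)$, so that $V^*u_0=0$. Replacing $u$ by $u-u_0$ and $\varphi$ by $\varphi(\cdot+u_0)+\langle\Lambda u_0,\cdot\rangle$, we may assume $u(p)=0$. The subgradient inequality then gives (3.4) with $\psi=\varphi^*\circ q$. In the version for projections, $Vp\in\partial\varphi(0)$, so $u(p)=0$ already. There $\varphi^*$ is an indicator function, so $\psi=0$.

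Conversely, (3.4) reads $\langle u(x),q(y)-q(x)\rangle\le\psi(y)-\psi(x)$. Apply Lemma 2.2 and take $\varphi=f^*$, noting that $q(p)=Vp$.

**Step 2: (i) implies (ii′).** Write $P_k=\operatorname{prox}_{f_k}$, with $f_k$ an indicator function in the version for projections. By Lemma 2.1, $p$ minimizes every $f_k$. Normalize $f_k(p)=0$ and set

$$z_k(x)=P_kU_{k+1}x,\qquad d_k(x)=x-z_k(x),\qquad\pi_k=t_1\cdots t_k.$$

Passing to the limit in (1.3) gives $x-U_kx=t_kd_k$. Therefore

$$v_k:=d_k-t_{k+1}d_{k+1}=U_{k+1}x-z_k\in\partial f_k(z_k).$$

The mappings $U_k$ and $z_k$ are nonexpansive and fix $p$, so

$$\|d_k\|\le2\|x-p\|,\qquad0\le f_k(z_k)\le\langle v_k,z_k-p\rangle\le2\|x-p\|^2.$$

Hence $\psi=\sum_k\pi_kf_k(z_k)$ is finite, $u=(\sqrt{\pi_k}\,d_k)_k$ lies in $K=\ell^2(\mathcal H)$, and $u(p)=0$. By telescoping, $\sum_k\pi_kv_k=t_1d_1=Ax$. Define

$$Vx=(\sqrt{t_1}\,x,0,0,\dots),\qquad(\Lambda^*\xi)_k=\xi_k-\sqrt{t_{k+1}}\,\xi_{k+1}.$$

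Then $V^*u=A$. Multiplying

$$\langle v_k(x),z_k(y)-z_k(x)\rangle\le f_k(z_k(y))-f_k(z_k(x))$$

by $\pi_k$ and summing gives (3.4). For projections, $\psi=0$. Finally,

$$2\langle\Lambda\xi,\xi\rangle\ge\|\xi\|^2-\sum_{k\ge2}t_k\|\xi_k\|^2\ge t_1\|\xi_1\|^2+(1-b)\|\xi\|^2.$$

Thus (3.1) holds, and we have

$$\delta=1-b,\qquad\|\Lambda-VV^*\|\le2.\tag{3.5}$$

**Step 3: (ii′) implies (i).** Put $B=VV^*$ and $G=B+\frac\delta2I$. For a small $h>0$ let $t=1-h^2$, and for $k\ge2$ let

$$a_k=t^{-2}(1+h)^{2-k},\qquad R_k=a_k(G-a_kB),\qquad N_k=ha_k(\Lambda-a_kB).$$

Then $a_k-ta_{k+1}=ha_k$, and direct calculation gives

$$t^2R_{k+1}-R_k+N_k+N_k^*=a_k\bigl[h(\Lambda+\Lambda^*-G)-(h^2-h^3)G-h^2a_kB\bigr].$$

Now $\Lambda+\Lambda^*-G\ge\frac\delta2I$ and $0<a_k\le t^{-2}$. With $\mu=\|\Lambda\|+2\|B\|$, we therefore have, for small $h$ and all $k\ge2$,

$$R_k\ge\frac{a_k\delta}4I,\qquad\|N_k\|\le ha_k\mu,\qquad t^2R_{k+1}-R_k+N_k+N_k^*\ge\frac{ha_k\delta}4I.$$

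Fix such an $h$ with $16h\mu^2\le\delta^2$. Starting from $Y_2=R_2^{1/2}$, apply Lemma 2.3 repeatedly with

$$Y=Y_k,\qquad N=N_k,\qquad R=t^2R_{k+1},\qquad S=\frac{4h^2a_k\mu^2}{\delta}I,$$

and put $Y_{k+1}=Y'/t$. We obtain operators $Y_k:K\to\ell^2(K)$ with

$$Y_k^*Y_k=R_k,\qquad(Y_k-tY_{k+1})^*Y_k=N_k.$$

Let $\mathcal H=H\oplus\ell^2(K)$. Define $F_k:K\to\mathcal H$ and $\lambda_k\ge0$ by

$$F_1=(t^{-1}V^*,0),\quad\lambda_1=0,\qquad F_k=(a_kV^*,Y_k),\quad\lambda_k=ha_k\quad(k\ge2).$$

For every $k\ge1$, the $H$-component of $F_k-tF_{k+1}$ is $\lambda_kV^*$, and

$$(F_k-tF_{k+1})^*F_k=\lambda_k\Lambda.\tag{3.6}$$

The $F_k$ are uniformly bounded, since $F_k^*F_k=a_kG$ for $k\ge2$.

For $x\in C$ put $z_k(x)=x-F_ku(x)$ and $y_k(x)=x-tF_ku(x)$. By (3.6) and (3.4),

$$\begin{aligned}\langle y_{k+1}(x)-z_k(x),z_k(x')-z_k(x)\rangle&=\lambda_k\bigl(\langle Ax,x'-x\rangle-\langle u(x),\Lambda(u(x')-u(x))\rangle\bigr)\\&\le\lambda_k(\psi(x')-\psi(x)).\end{aligned}$$

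Lemma 2.2 gives a proximal mapping $P_k$ of $\mathcal H$ with $P_ky_{k+1}(x)=z_k(x)$ for all $x\in C$. If $\psi=0$, it can be taken to be a metric projection. Each $P_k$ fixes $p$, because $u(p)=0$. Moreover,

$$y_k(x)=tP_ky_{k+1}(x)+(1-t)x,\qquad y_1(x)=Tx.$$

Taking all weights in (1.3) equal to $t$, we get $\|W_nx-Tx\|\le t^n\|x-y_{n+1}(x)\|\to0$.

**Step 4: (ii′) and (iii) are equivalent.** For $\theta>0$ put

$$k(x,y)=\langle Ax,x-y\rangle-\Bigl(\frac12+\theta\Bigr)\langle Ax,Ax-Ay\rangle.$$

Then (3.3) means $\sum wk\ge0$.

Assume (ii′) and let $L=\Lambda-(\frac12+\theta)VV^*$. By (3.4),

$$k(x,y)\ge\psi(x)-\psi(y)+\langle u(x),L(u(x)-u(y))\rangle.$$

When we sum against $w$, the terms in $\psi$ disappear if $w$ is balanced or $\psi=0$. Since $L+L^*\ge(\delta-2\theta\|V\|^2)I$ and $L-L^*=\Lambda-\Lambda^*$, Lemma 2.4 applies for small $\theta$. This proves (iii).

Assume (iii), and take $\psi,\gamma$ from Lemma 2.5. Regard the target $K_0$ of $\gamma$ as a real Hilbert space, and put

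$$K=H\oplus K_0,\quad u=(A,\gamma),\quad Vx=(x,0),\quad\Lambda=\Bigl(\frac12+\theta\Bigr)I\oplus\bar\zeta I.$$

Then (2.3) is (3.4), and (3.1) holds with $\delta=2\min\{\theta,1\}$. This completes the proof. □

Next we show that the limit $n\to\infty$ in (1.3) cannot be avoided.

**Theorem 3.2.** *There is a firmly nonexpansive $T:\mathbb R^3\to\mathbb R^3$ that has a $W$-representation by metric projections and the following property. In no Hilbert space $\mathcal H\supset\mathbb R^3$ is $T$ the restriction of a mapping formed from proximal mappings by finitely many compositions and convex combinations.*

*Proof.* Let

$$Q=\{y\in\mathbb R^3:\max(|y_1|,|y_2|)\le y_3\},\qquad\Lambda y=y+2(y_2,-y_1,0).$$

Write $N_Q$ for the normal cone and $Q^\circ$ for the polar cone. Put $u=(\Lambda+N_Q)^{-1}$ and $T=I-u$. Since $u$ is the resolvent of a maximal monotone operator, $T$ is firmly nonexpansive. The indicator function of $Q$ is the support function of $Q^\circ$. So Theorem 3.1 applies with $V=I$, $\delta=1$ and $p=0$, and gives a $W$-representation by metric projections.

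Call $x,x'$ a *rigid pair* if $u(x)=u(x')$. The mapping $T$ preserves the distance of each rigid pair, and it is not a translation.

We claim that a $C^1$ convex function $e$ on $\mathbb R^3$ whose gradient agrees on every rigid pair is affine. Subtracting a linear function, assume $\nabla e(0)=0$. For $y\in Q$ put $v(y)=\nabla e(\Lambda y)$. Since $u^{-1}(y)=\Lambda y+N_Q(y)$ and $u^{-1}(0)=Q^\circ$, monotonicity of $\nabla e$ gives

$$\langle v(y),\Lambda y+n-n'\rangle\ge0,\quad\forall n\in N_Q(y),\ n'\in Q^\circ.$$

Scaling $n'$ shows that $v(y)\in Q$, and scaling $n$ shows that $\langle v(y),n\rangle\ge0$. On the facet $y_1=y_3$ we may take $n=(1,0,-1)$. There $v_1=v_3\ge|v_2|$, and so

$$\frac{\partial}{\partial y_2}e(\Lambda y)=2v_1+v_2\ge v_3\ge0.$$

The same argument applies to the other facets, because $\Lambda$ commutes with rotations about the third axis. Thus the counterclockwise derivative of $e\circ\Lambda$ along each square $\partial Q\cap\{y_3=s\}$ is at least $v_3\ge0$. Its integral around the square is zero. Hence $v_3=0$, and so $v=0$, on $\partial Q$. The minimizers of $e$ form a convex set and $Q=\operatorname{conv}\partial Q$, so $v=0$ on $Q$. Finally $\nabla e(x)=v(u(x))=0$ for every $x$, which proves the claim.

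Let $S$ be formed as in the statement, and let $a\in\mathcal H$. We show by induction on the construction of $S$ that, if $x\mapsto S(x+a)$ preserves the distances of rigid pairs, then $S$ is a translation on $\mathbb R^3+a$.

Suppose first that $S$ is proximal. Firm nonexpansiveness shows that $g(x)=(I-S)(x+a)$ agrees on rigid pairs. The $\mathbb R^3$-component of $g$ is the gradient of a $C^1$ convex function, so it is constant by the claim. Therefore $\|g(x)-g(x')\|^2\le\langle g(x)-g(x'),x-x'\rangle=0$ for all $x,x'$.

If $S$ is a convex combination with positive coefficients, each term must preserve the distances of rigid pairs, and is thus a translation on $\mathbb R^3+a$. If $S=S_2S_1$, then $S_1$ preserves these distances, so it translates $\mathbb R^3+a$ onto some $\mathbb R^3+a'$. The induction hypothesis then applies to $S_2$ and $a'$.

Taking $a=0$ shows that $S$ cannot restrict to $T$. □

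We now turn to linear mappings. For a linear contraction $T$, put $A=I-T$ and $D=(I-T^*T)^{1/2}$. Let $\kappa(T)$ be the least $\kappa$ such that

$$|\langle Ax,y\rangle|\le\kappa\|Dx\|\|Dy\|,\quad\forall x,y,\tag{3.7}$$

with $\kappa(T)=\infty$ if there is none. Its finiteness says that $T$ is averaged and $I-T$ is sectorial. Dimensions below are Hilbert dimensions, and the rank of an operator is the dimension of the closure of its range.

**Theorem 3.3.** *Let $T$ be a bounded linear operator on a real or complex Hilbert space $H$, with $I-T$ of infinite rank. Then $T$ is a finite product of orthogonal projections of $H$ if and only if*

$$\|T\|\le1,\qquad\kappa(T)<\infty,\qquad\dim\ker T=\dim\ker T^*=\operatorname{rank}(I-T).\tag{3.8}$$

*In that case the least number of factors lies between $\kappa(T)$ and $c\,\kappa(T)$, where $c$ is an absolute constant.*

When $I-T$ has finite rank, the question reduces to the matrix problem studied in [7].

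*Proof.* **Step 1: necessity.** Let $T=P_n\cdots P_1$. Put $S_0=I$, $S_j=P_j\cdots P_1$ and $g_j=S_{j-1}-S_j$. Then $\sum_j\|g_jx\|^2=\|Dx\|^2$ and $g_jx\perp S_jy$. Hence

$$|\langle Ax,y\rangle|=\Bigl|\sum_{i\le j}\langle g_jx,g_iy\rangle\Bigr|\le n\|Dx\|\|Dy\|,$$

so $\kappa(T)\le n$.

Let $d=\dim\ker T$ and $r_j=\operatorname{rank}(I-S_j)$. The space $F(S_{j-1})$ has codimension $r_{j-1}$, and $\ker P_j\cap F(S_{j-1})\subset\ker T$. Thus $\dim\ker P_j\le d+r_{j-1}$ and $r_j\le d+2r_{j-1}$. Since $r_0=0$ and $r_n$ is infinite, $d$ is infinite and $r_n\le d$. The reverse inequality follows from $\ker T\subset\operatorname{ran}(I-T)$. The same argument applies to $T^*$.

**Step 2: factorization of $T\oplus0$.** Let $T$ be any contraction satisfying (3.7) with some $\kappa\ge1$, and let $m=\lceil20000\kappa\rceil$. We show that $T\oplus0$ on $H\oplus H^{m+1}$ is a product of $2m+2$ orthogonal projections.

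Using the functional calculus of $D$, put

$$\Phi=\min\{1,\sqrt\kappa\,D\},\qquad G=\cos^{2m}(\Phi/m),\qquad M=G^{1/2}\cos\Phi.$$

The inequalities $s^2/2\le\sin^2s\le s^2$ on $[0,1]$ give

$$G\ge I-\frac{\Phi^2}m\ge I-\frac{D^2}2,\qquad G-M^2\ge\frac{\Phi^2}4,\qquad0\le I-M\le2\Phi^2.\tag{3.9}$$

For $0\le j\le m$ set

$$\sigma_j=\frac{j^2}{m^2},\qquad E=M-T,\qquad T_j=T+\sigma_jE,\qquad R_j=G-\Bigl(1-\frac jm\Bigr)\frac{D^2}4-T_j^*T_j.$$

By convexity, $T_j^*T_j\le(1-\sigma_j)T^*T+\sigma_jM^2$. Using (3.9), $1-j/m\le1-\sigma_j$ and $D^2\ge\Phi^2/m^2$, we obtain

$$R_j\ge\frac{\sigma_j\Phi^2+(1-\sigma_j)D^2}4\ge\frac{(j+1)^2}{16m^2}\Phi^2.\tag{3.10}$$

Next we estimate $\langle T_jx,Ey\rangle$. We have $\|Ax\|^2=2\operatorname{Re}\langle Ax,x\rangle-\|Dx\|^2\le2\kappa\|Dx\|^2$, and (3.9) gives the same bound for $\|(I-M)x\|^2$. Since $E=A-(I-M)$, it follows that

$$\|(I-T_j)x\|\le\sqrt{2\kappa}\,\|Dx\|,\quad\|Ey\|\le\sqrt{8\kappa}\,\|Dy\|,\quad|\langle x,Ey\rangle|\le3\kappa\|Dx\|\|Dy\|.$$

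So $|\langle T_jx,Ey\rangle|$ is bounded both by $7\kappa\|Dx\|\|Dy\|$ and by $\sqrt{8\kappa}\,\|x\|\|Dy\|$. Apply the first bound to the spectral component of $x$ on which $\sqrt\kappa D\le1$, and the second to the remaining component. This gives

$$|\langle T_jx,Ey\rangle|\le8\sqrt\kappa\,\|\Phi x\|\|Dy\|.\tag{3.11}$$

For $j<m$, let $h_j=(2j+1)/m^2$ and $N_j=h_jE^*T_j$. By (3.10) and (3.11),

$$|\langle N_jx,y\rangle|\le\frac{64\sqrt\kappa}m\|R_j^{1/2}x\|\|Dy\|.$$

Since $T_{j+1}=T_j+h_jE$ and $h_j\le2/m$, we also have

$$R_{j+1}-R_j+N_j+N_j^*=\frac{D^2}{4m}-h_j^2E^*E\ge\Bigl(\frac1{4m}-\frac{32\kappa}{m^2}\Bigr)D^2\ge\frac{4096\kappa}{m^2}D^2.$$

Starting with $Y_0=R_0^{1/2}$, Lemma 2.3 therefore gives $Y_j:H\to H^{m+1}$ with $Y_j^*Y_j=R_j$ and $(Y_j-Y_{j+1})^*Y_j=N_j$. The operators $Z_j=(T_j,Y_j)$ satisfy $(Z_j-Z_{j+1})^*Z_j=0$. Thus the orthogonal projection onto $\overline{\operatorname{ran}}\,Z_j$ carries $Z_{j+1}x$ to $Z_jx$.

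Since $Y_m^*Y_m=G\sin^2\Phi$, polar decomposition gives $Y_m=JG^{1/2}\sin\Phi$, with $J$ isometric on $\overline{\operatorname{ran}}\,\Phi$. Put

$$Z_j'=\bigl(\cos(j\Phi/m),\ J\sin(j\Phi/m)\bigr)\cos^j(\Phi/m).$$

Then $Z_0'x=(x,0)$, $Z_m'=Z_m$, and $(Z_j'-Z_{j-1}')^*Z_j'=0$. Project successively onto $H$, onto the closed ranges of $Z_1',\dots,Z_m',Z_{m-1},\dots,Z_0$, and onto $H$ again. The resulting product is $T\oplus0$.

**Step 3: removal of the additional space.** Assume (3.8). Since $F(T)$ reduces $T$, we may split off the identity and suppose that $d:=\dim H=\operatorname{rank}(I-T)$. Put $\kappa=\kappa(T)$. We have $\kappa\ge1$ because $\ker T\ne\{0\}$.

Choose mutually orthogonal closed subspaces $K_1,K_2\subset\ker T$ and $K_3\subset\ker T^*$, each of dimension $d$. Their orthonormal bases can be chosen in turn by transfinite induction, since fewer than $d$ vectors have been used at each stage. Let $\Pi_i$ project onto $K_i$, let $\Pi=\Pi_1+\Pi_2+\Pi_3$, and let $J_0:K_3\to K_1$ be unitary. With $s=(1-1/(4\kappa))^{1/2}$, put

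$$T'=I-\Pi+sJ_0\Pi_3,\qquad X=I-\Pi+s^{-1}J_0^*\Pi_1,\qquad T''=TX.$$

Then $T''T'=T(I-\Pi_1-\Pi_2)=T$. The operator $T'$ is the direct sum of an identity and an operator of norm $s$, so $\kappa(T')\le2/(1-s^2)=8\kappa$.

For $y\in H$ put $x=Xy$ and $\rho(y)^2=\|y\|^2-\|T''y\|^2$. Since $\Pi x=\Pi_3x=\Pi_3Ax$, we have $\|\Pi x\|^2\le2\kappa\|Dx\|^2$. Therefore

$$\rho(y)^2=\|Dx\|^2-(1-s^2)\|\Pi x\|^2+\|(\Pi_2+\Pi_3)y\|^2\ge\tfrac12\|Dx\|^2+\|(\Pi_2+\Pi_3)y\|^2.$$

So $T''$ is a contraction, and each of $\|Ax\|$, $\|\Pi x\|$, $\|\Pi y\|$ is at most $2\sqrt\kappa\,\rho(y)$. Also $y-x=\Pi y-\Pi x$. For another vector $y'$, with $x'=Xy'$, we get

$$|\langle y-T''y,y'\rangle|=|\langle Ax,x'\rangle+\langle Ax,y'-x'\rangle+\langle y-x,\Pi y'\rangle|\le18\kappa\,\rho(y)\rho(y').$$

Hence $\kappa(T'')\le18\kappa$.

Finally, $T'$ and its adjoint vanish on $K_2$, while $T''$ and its adjoint vanish on $K_3$. Each of $T',T''$ thus has the form $S\oplus0$, with both summands acting on spaces of the same infinite dimension. By Step 2 and unitary equivalence, each is a product of $O(\kappa)$ orthogonal projections of $H$. This completes the proof. □

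Taking $T$ linear in Theorem 3.1, we find the same constant $\kappa(T)$.

**Corollary 3.4.** *A linear mapping $T$ of a real Hilbert space has a proximal $W$-representation if and only if it is a contraction with $\kappa(T)<\infty$. In that case it is also the restriction of a finite product of orthogonal projections of a larger space.*

*Proof.* We first record two consequences of (ii′) that do not need linearity. Put $\Delta(x,y)=\|x-y\|^2-\|Tx-Ty\|^2$ and normalize $\psi(p)=0$. Add (3.4) to its version with $x,y$ interchanged, and also apply it to the pairs $(p,x)$ and $(x,p)$. Together with (3.1), this gives

$$\delta\|u(x)-u(y)\|^2\le\Delta(x,y),\qquad0\le\psi(x)\le\langle Ax,x-p\rangle-\langle u(x),\Lambda u(x)\rangle\le\tfrac12\Delta(x,p).\tag{3.12}$$

Let $T$ be linear and representable, and take $p=0$. Then $T$ is a contraction. Adding (3.4) for $(0,x)$, $(x,y)$ and $(y,0)$, and using (3.12), we obtain

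$$\langle Ax,y\rangle\le\tfrac12\bigl(\|Dx\|^2+\|Dy\|^2\bigr)+\delta^{-1}\|\Lambda\|\|Dx\|\|Dy\|.$$

Replacing $(x,y)$ by $(sx,\pm y/s)$ and optimizing over $s>0$ gives $\kappa(T)\le1+\|\Lambda\|/\delta$.

Conversely, (3.7) gives a bounded $\Lambda$ on $K=\overline{\operatorname{ran}}\,D$ with $\langle Ax,y\rangle=\langle Dx,\Lambda Dy\rangle$. Then (ii′) holds with $u=D$, $V=\Lambda D$, $\delta=1$ and $\psi=0$. The last assertion is Step 2 of the preceding proof. □

For the resolvent (1.2), we have the following result.

**Corollary 3.5.** *Let $C$ be closed and convex, and let $\varphi$ be proper, lower semicontinuous and convex on $C$. Let $\Theta(x,y)=\langle Mx,y-x\rangle$, where $M$ is a bounded monotone linear operator satisfying $|\langle Mx,y\rangle|^2\le\beta\langle Mx,x\rangle\langle My,y\rangle$ on $H$ for some $\beta$. If $\mathrm{MEP}(\Theta,\varphi)\ne\emptyset$, then every $T_r$ has a proximal $W$-representation on all of $H$.*

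*Proof.* Take $p\in\mathrm{MEP}(\Theta,\varphi)$. Let $K_0$ be the Hilbert space obtained from the seminorm $(r\langle Mx,x\rangle)^{1/2}$, and write $[x]$ for the class of $x$. By hypothesis, $r\langle Mx,y\rangle=\langle[x],\Lambda_0[y]\rangle$ for a bounded $\Lambda_0$ with $\Lambda_0+\Lambda_0^*=2I$. On $K=H\oplus K_0$ put

$$u(x)=(x-T_rx,[T_rx-p]),\qquad Vx=(x,0),\qquad\Lambda=I\oplus\Lambda_0.$$

Then (3.1) holds with $\delta=1$. Inequality (1.2) for $z=T_rx$, tested at $T_ry$, is (3.4) with $\psi(x)=r\varphi(T_rx)+r\langle Mp,T_rx\rangle$. □

Monotonicity of $M$ alone is not enough. If $M$ is skew and $T=(I+M)^{-1}$, then (3.7) with $x=(I+M)z$ and $y=(I+M)Mz$ gives $\|Mz\|\le\kappa\|M^2z\|$. By Corollary 3.4, this resolvent has no proximal $W$-representation when the range of $M$ is not closed.

Applying (3.4) along an orbit, we obtain a rate of asymptotic regularity.

**Corollary 3.6.** *Let $W$ be generated by proximal mappings of a real Hilbert space with a common fixed point $p$, and by weights $t_n\in(0,b]$, $b<1$. Then, for every $x$, $\|W^nx-W^{n+1}x\|=o(1/n)$ and*

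$$\|W^nx-W^{n+1}x\|\le\frac{7\|x-p\|}{(1-b)n},\quad\forall n\ge1.$$

*Proof.* Put $x_n=W^nx$, $R=\|x-p\|$, $a_n=\|x_n-x_{n+1}\|^2$ and $c_n=\Delta(x_n,p)$. Then $\sum c_n\le R^2$, $a_0\le4R^2$ and $\Delta(x_n,x_{n+1})=a_n-a_{n+1}\ge0$. Write $u_n=u(x_n)$ and $\psi_n=\psi(x_n)$. From (3.4) at $(x_{n+1},x_n)$, together with (3.5) and (3.12), we get

$$\begin{aligned}a_{n+1}&\le\psi_n-\psi_{n+1}+\langle u_{n+1},(\Lambda-VV^*)(u_n-u_{n+1})\rangle\\&\le\psi_n-\psi_{n+1}+\frac2{1-b}\sqrt{c_{n+1}(a_n-a_{n+1})}.\end{aligned}$$

Multiply by $n+1$ and sum over $0\le n<N$. Let $S_N=\sum_{n=1}^Nna_n$. Since $0\le\psi_n\le c_n/2$ and $\sum_{n<N}(n+1)^2(a_n-a_{n+1})\le a_0+3S_N$, the Cauchy–Schwarz inequality yields

$$S_N\le\frac{R^2}2+\frac{2R}{1-b}\sqrt{4R^2+3S_N}.$$

Thus $\sqrt{4R^2+3S_N}\le(6+\sqrt{11/2})R/(1-b)$. As $a_n$ is nonincreasing, $N^2a_N\le2S_N$, and the stated bound follows. Moreover $\sum na_n<\infty$, which together with monotonicity gives $n^2a_n\to0$. □

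## References

[1] L.-C. Ceng and J.-C. Yao, "A hybrid iterative scheme for mixed equilibrium problems and fixed point problems," *Journal of Computational and Applied Mathematics*, vol. 214, pp. 186–201, 2008.

[2] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, pp. 387–404, 2001.

[3] J. Joomwong, "Strong convergence for mixed equilibrium problems of infinitely nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2010, Article ID 756492, 2010.

[4] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, vol. 93, pp. 273–299, 1965.

[5] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific Journal of Mathematics*, vol. 17, pp. 497–510, 1966.

[6] P. L. Combettes, "Monotone operator theory in convex optimization," *Mathematical Programming*, vol. 170, pp. 177–206, 2018.

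[7] K.-H. Kuo and P. Y. Wu, "Factorization of matrices into partial isometries," *Proceedings of the American Mathematical Society*, vol. 105, pp. 263–272, 1989.

[8] T. Oikhberg, "Products of orthogonal projections," *Proceedings of the American Mathematical Society*, vol. 127, pp. 3659–3669, 1999.

[9] I. Halperin, "The product of projection operators," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 23, pp. 96–99, 1962.

[10] B. Delyon and F. Delyon, "Generalization of von Neumann's spectral sets and integral representation of operators," *Bulletin de la Société Mathématique de France*, vol. 127, pp. 25–41, 1999.

[11] C. Badea and D. Seifert, "Ritt operators and convergence in the method of alternating projections," *Journal of Approximation Theory*, vol. 205, pp. 133–148, 2016.

[12] A. Goujon, "Universality of certifiably 1-Lipschitz ReLU networks," arXiv:2611.37762, 2026.

[13] D. Murari, T. Furuya, and C.-B. Schönlieb, "Universal approximation by 1-Lipschitz networks: the vector-valued case," arXiv:2612.03560, 2026.

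[14] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geometric and Functional Analysis*, vol. 2, pp. 137–172, 1992.

[15] R. Alexander, "Lipschitzian mappings and total mean curvature of polyhedral surfaces. I," *Transactions of the American Mathematical Society*, vol. 288, pp. 661–678, 1985.

[16] H. Cheng, S. P. Tan, and Y. Zheng, "On continuous expansions of configurations of points in Euclidean space," arXiv:1107.0140, 2011.

[17] M. Morin, S. Banert, and P. Giselsson, "Frugal splitting operators: representation, minimal lifting, and convergence," arXiv:2206.11177, 2022.

[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.
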